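\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sol}{\mathcal{S}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Conditional stability of flow and wall shear stress reconstruction for the time-dependent Navier--Stokes equations with mixed boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational data assimilation fits a simulated blood flow to velocities measured in a small part of a vessel. We ask whether a good fit forces the flow to be correct where nothing was measured. We consider the 3D time-dependent Navier--Stokes equations in a vessel with a smooth rigid no-slip wall and straight ends cut at right angles. The inflow and the initial state are unknown. The flows are assumed to satisfy an a priori bound in $W^{2,\infty}(0,T;H^1)$, of arbitrary size. We prove that the velocity on any open set determines the flow and the wall shear stress with H\"older stability, away from the ends of the vessel and of the time interval. If the data cover a slab across each inflow branch and the outlets carry the do-nothing condition, then after any positive time the whole downstream velocity depends on the data in a Lipschitz way, from $L^2$ to $L^2$. For data in $H^1$, the downstream wall shear stress and pressure gradient are also Lipschitz stable, away from the ends. Error estimates for the optimal control problem follow. The proofs rest on a Carleman estimate whose weight varies along the wall and degenerates at the ends.
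\end{abstract}

\textbf{AMS} 35Q30, 35R30, 49J20, 76D55, 93B07.

\section{Introduction}

A simulation of the flow in an artery needs an inflow profile and an initial state, and for a given patient neither is known. Medical imaging supplies the velocity in some part of the vessel. The quantities of clinical interest, above all the shear stress on the wall near a plaque, are usually wanted somewhere else. Data assimilation tries to bridge this gap by selecting the solution of the equations that best fits the measurements.

The model considered here is
\begin{equation}\label{ns}
\left\{\begin{array}{ll}
\partial_tu-\nu\Delta u+u\cdot\nabla u+\nabla p=f&\quad\mbox{in }\Omega\times(0,T),\\
\dv u=0&\quad\mbox{in }\Omega\times(0,T),\\
u=g&\quad\mbox{on }\Gamma_{in}\times(0,T),\\
u=0&\quad\mbox{on }\Gamma_{wall}\times(0,T),\\
\nu\partial_nu-pn=0&\quad\mbox{on }\Gamma_{out}\times(0,T).
\end{array}\right.
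\end{equation}
The surfaces $\Gamma_{in}$ and $\Gamma_{out}$ truncate the vessel and meet the wall along edges. The last line is the do-nothing condition of \cite{HRT}. The wall shear stress is $\nu\partial_nu$ on $\Gamma_{wall}$. Given data $u_d$ on a set $\Omega_{part}$ and weights $\beta_2,\beta_3\ge0$, one introduces
\begin{equation}\label{cost}
J(u,g)=\int_0^T\!\!\int_{\Omega_{part}}|u-u_d|^2+\mathcal R(g),\qquad
\mathcal R(g)=\int_0^T\!\!\int_{\Gamma_{in}}\big(\beta_2|g|^2+\beta_3|\nabla_sg|^2\big),
\end{equation}
and the problem
\[
(P)\qquad\mbox{minimize }J(u,g)\mbox{ over the solutions of \eqref{ns}},
\]
in which both $g$ and $u(0)$ are free.

Guerra, Sequeira and Tiago \cite{GST} studied the existence of a minimizer for the steady version of $(P)$, with small inflows and with data on subdomains or on cross sections. Computations with this type of method can be found in \cite{TGS,KESJ} for steady flows and in \cite{Fu} for transient ones. The existence of a minimizer does not say that it is close to the flow that was measured. That requires a stability estimate, and for the shear stress the estimate must reach the wall.

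Two groups of results are available. The first uses no boundary condition. Unique continuation is due to Fabre and Lebeau \cite{FL}. Its quantitative versions are of H\"older type in the interior and logarithmic up to an unobserved boundary; see \cite{BIY,Bo} and, for steady flows, \cite{BCD}. The second group consists of observability inequalities such as that of \cite{FGIP}. As Puel \cite{Pu} pointed out, an inequality of this kind gives Lipschitz stability at positive times when the initial state is unknown. The inequality of \cite{FGIP} concerns a smooth domain with the no-slip condition on all of its boundary. Its Carleman weight is constant on the boundary and has nonzero gradient there, which is impossible at an edge. To our knowledge, neither group gives a H\"older estimate for an unobserved, time-dependent wall shear stress when the inflow is unknown, or an observability inequality for the boundary conditions in \eqref{ns}.

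We prove both. The wall is smooth and the ends are straight and cut at right angles. The flows are bounded in $W^{2,\infty}(0,T;H^1(\Omega))$ by an arbitrary constant $M$. No smallness of the Reynolds number and no further regularity at the edges are assumed. Under these hypotheses the results are the following.
\begin{itemize}
\item For any nonempty open $\Omega_{part}$, the velocity and its gradient are H\"older stable up to the wall, away from the ends and from $t=0,T$ (Theorem~\ref{holder}).
\item Suppose that $\Omega_{part}$ contains a slab, however thin, across each inflow branch, and let $\Omega_{down}$ be the part of the vessel beyond the slabs. Then any two flows satisfy, for $0<t_1<T$,
\[
\|u_1-u_2\|_{L^2(\Omega_{down}\times(t_1,T))}\le C\|u_1-u_2\|_{L^2(\Omega_{part}\times(0,T))}.
\]
With the $H^1$ norm on the right, the downstream shear stress and pressure gradient are controlled as well, away from the ends (Theorem~\ref{lipschitz}).
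\item The minimizers of $(P)$ subject to the bound $M$ converge to the true flow at the corresponding rates. Data on $n$ equally spaced cross sections of each slab add $O(n^{-2})$ to the noise level (Theorem~\ref{control}).
\end{itemize}
The constants depend on $M$ and $\nu$. The bound $M$ is a hypothesis, since the do-nothing condition gives no energy estimate for large solutions (see \cite{HRT,FSS}).

There are two new ingredients. One is a Carleman estimate for the time-dependent Stokes system at a no-slip wall, with a weight that may have any tangential slope. It allows us to use a weight that behaves like $z^{3/2}$, where $z$ is the distance to the ends. With Carleman parameter $\tau$, this weight leaves out a layer of thickness about $\tau^{-2/3}$. The other ingredient is that the energy inequality of the linearized problem controls such a layer. Thus no Carleman estimate is needed at the outlets or at the edges.

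Section 2 collects notation and known facts, and Section 3 deals with the state equation. The Carleman estimate is proved in Section 4 and the stability theorems in Section 5. Section 6 applies them to $(P)$.

\section{Notation and preliminary results}

Throughout, $\Omega\subset\R^3$ is a bounded connected Lipschitz domain. Its boundary consists of a $C^\infty$ surface $\Gamma_{wall}$ and of the pairwise disjoint closures of finitely many \emph{ends}. An end is a smooth bounded planar domain $S$ such that, near $\overline S$, $\Omega$ is a right cylinder with base $S$. The set $\Gamma_{in}$ is the union of some of the ends, at least one, and $\Gamma_{out}$ is the union of the others. Curved, stenosed and branching vessels are allowed, and $\Gamma_{out}$ may be empty.

We write $\Omega^*=\Omega\cup\Gamma_{wall}$ and $y(x)=\operatorname{dist}(x,\Gamma_{wall})$. The function $y$ is smooth where it is small, and there $\partial_y=\nabla y\cdot\nabla$. We fix $z\in C^\infty(\overline\Omega)$, positive on $\Omega^*$ and equal near each end to the distance from that end. A \emph{patch} is a set $\Omega\cap B(x_0,rz(x_0))$ with $x_0\in\Omega^*$ and $r$ small and fixed. It is \emph{rescaled} by the substitution $x=x_0+z(x_0)X$. On a patch $z$ is comparable to $z(x_0)$, and the rescaled walls are smooth uniformly in $x_0$.

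The scalar product of $L^2(\Omega)$ is $(\cdot,\cdot)$. We set
\[
H_D=\{v\in H^1(\Omega)^3: v=0\mbox{ on }\Gamma_{in}\cup\Gamma_{wall}\},
\]
\[
V_{wall}=\{v\in H^1(\Omega)^3:\dv v=0,\ v=0\mbox{ on }\Gamma_{wall}\},\qquad V_D=V_{wall}\cap H_D,
\]
and $H$ is the closure of $V_D$ in $L^2$. For functions of $(x,t)$ we write $H^{2,1}=L^2_tH^2_x\cap H^1_tL^2_x$.

\begin{lemma}\label{stokes}
\begin{description}
\item[i)] Let $O$ be a bounded Lipschitz domain. An element $F$ of $H^{-1}(O)^3$ that vanishes on solenoidal test fields equals $\nabla q$, where $q$ has mean zero and $\|q\|_{L^2}\le C\|F\|_{H^{-1}}$. On functions of mean zero the divergence has a linear right inverse $\mathcal B_O$, bounded from $L^2$ to $H^1_0$ and from $H^1_0$ to $H^2_0$.
\item[ii)] Let $P\subset P'$ be concentric rescaled patches of different radii. Let $v\in H^1(P')$ vanish on the wall and satisfy $-\Delta v+\nabla q=F$, $\dv v=0$. Then, for $k=0,1$ and $3/2\le r<\infty$,
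\[
\|v\|_{W^{k+2,r}(P)}+\|\nabla q\|_{W^{k,r}(P)}\le C\big(\|F\|_{W^{k,r}(P')}+\|v\|_{H^1(P')}\big),
\]
uniformly in the centre, whenever the right side is finite.
\end{description}
\end{lemma}
\begin{proof}
These are the theorems of Ne\v cas and Bogovskii and the local regularity of steady Stokes flow; see \cite[Chapters III and IV]{Ga}.
\end{proof}

By i), the divergence maps $H_D$ onto $L^2(\Omega)$, or onto the functions of mean zero if $\Gamma_{out}=\emptyset$. So it has a bounded linear right inverse $\mathcal E$ on its range. Moreover, a bounded functional on $H_D$ that vanishes on $V_D$ has the form $(\pi,\dv\cdot)$, with $\|\pi\|_{L^2}$ bounded by a multiple of its norm.

\begin{lemma}\label{evolution}
Let $t\mapsto a(t;\cdot,\cdot)$ be of class $W^{2,\infty}$ with values in the bounded bilinear forms on $V_D$, with norm at most $C_0$. Assume that $a(t;v,v)\ge\frac12\|v\|_{H^1}^2-C_0\|v\|_{L^2}^2$. For $v_0\in H$ and $G\in L^2(0,T;V_D')$, the problem
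\[
\langle\partial_tv,\varphi\rangle+a(t;v,\varphi)=\langle G,\varphi\rangle\quad\forall\varphi\in V_D,\qquad v(0)=v_0,
\]
has a unique solution in $L^2(0,T;V_D)\cap H^1(0,T;V_D')$. In addition:
\begin{description}
\item[i)] if $G\in H^j(0,T;V_D')$ with $j\in\{1,2\}$, then $v\in H^j(\delta,T;V_D)\cap H^{j+1}(\delta,T;V_D')$ for $\delta>0$;
\item[ii)] if $v_0=0$ and $G\in L^2(\Omega\times(0,T))$, then $\partial_tv\in L^2(0,T;H)$.
\end{description}
The corresponding estimates hold with constants that depend only on $C_0$, $T$ and $\delta$.
\end{lemma}
\begin{proof}
For existence and for i), which follows by cutting off and differentiating in time, see \cite[\S\S26--27]{Wl}. Part ii) is maximal regularity for forms that are H\"older continuous in time with exponent greater than $1/2$; see \cite{OS,DZ}.
\end{proof}

\section{The state equation}

We fix $f\in C^1(\overline\Omega\times[0,T])^3$. By rescaling time and velocity we may take $\nu=1$.

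\begin{definition}
For $M>0$, let $\Sol_M$ be the set of $u\in W^{2,\infty}(0,T;V_{wall})$, of norm at most $M$, such that
\begin{equation}\label{weak}
(\partial_tu,\varphi)+(\nabla u,\nabla\varphi)+(u\cdot\nabla u,\varphi)=(f,\varphi)
\end{equation}
for all solenoidal $\varphi\in C_c^\infty(\Omega)^3$. Let $\Sol_M^{out}$ be the set of $u\in\Sol_M$ for which \eqref{weak} holds for all $\varphi\in V_D$.
\end{definition}

Thus $\Sol_M^{out}$ consists of weak solutions of \eqref{ns}, with $g$ the trace of $u$. In $\Sol_M$ nothing is imposed at any end. Every steady weak solution belongs to $\Sol_M^{out}$ for some $M$. From now on, constants may depend on $\Omega$, $T$, $f$, $M$ and the sets named in each statement, but not on the individual flows.

\begin{lemma}\label{bounds}
If $u\in\Sol_M$, then $z^{j+1}|\nabla^ju|\le C$ for $j=0,1,2$. Moreover, $\partial_tu$ is bounded in $L^\infty(0,T;W^{1,6}(\Omega\cap\{z>c\}))$ for each $c>0$.
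\end{lemma}
\begin{proof}
Fix a time and a patch, and put $z_0=z(x_0)$. On the rescaled patch, $U=z_0u$, $U_1=z_0^3\partial_tu$ and $U_2=z_0^5\partial_t^2u$ are bounded in $H^1$. For instance,
\[
\|U\|_{L^6}+\|\nabla U\|_{L^2}\le z_0^{1/2}\big(\|u\|_{L^6(\Omega)}+\|\nabla u\|_{L^2(\Omega)}\big).
\]
The field $U$ solves the Stokes system with force $z_0^3f-U_1-U\cdot\nabla U$. On successively smaller patches, Lemma~\ref{stokes} bounds $U$ in $W^{2,3/2}$, in $H^2$ and in $W^{2,6}$. The field $U_1$ solves the Stokes system with force $z_0^5\partial_tf-U_2-U\cdot\nabla U_1-U_1\cdot\nabla U$, which is bounded in $L^2$. So $U_1$ is bounded in $H^2\subset W^{1,6}$. One more application of Lemma~\ref{stokes} bounds $U$ in $W^{3,6}\subset C^2$.
\end{proof}

Let $u_1,u_2\in\Sol_M$, with pressures $p_1,p_2$. The pair $(w,q)=(u_1-u_2,p_1-p_2)$ solves the linear equation
\begin{equation}\label{lin}
\mathcal L(w,q):=\partial_tw-\Delta w+\nabla q+u_1\cdot\nabla w+w\cdot\nabla u_2=0.
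\end{equation}
The associated form is
\[
a(t;v,\varphi)=(\nabla v,\nabla\varphi)+(u_1\cdot\nabla v+v\cdot\nabla u_2,\varphi).
\]
Its second term is at most $CM\|v\|_{H^1}\|\varphi\|_{L^3}$, and likewise for two time derivatives. Hence Lemma~\ref{evolution} applies to $a$ and to its adjoint.

By a \emph{solution of \eqref{lin} on an interval $I\subset(0,T)$} we mean any $w\in L^2(I;V_{wall})\cap H^1(I;L^2)$ that satisfies \eqref{lin} in $\Omega\times I$ with some pressure $q$. Taking the divergence gives
\[
\mathcal M(w,q):=\Delta q+\sum_{i,j}\partial_i(u_1+u_2)_j\,\partial_jw_i=0.
\]
Let $\Omega_{part}\subset\Omega$ be open and nonempty. We fix concentric balls $\omega_0\Subset\omega_1\Subset\omega_2\Subset\Omega_{part}$ and normalize $q$ to have mean zero on $\omega_2$. Lemmas~\ref{stokes} and \ref{bounds}, with a sum over patches of bounded overlap, give for almost every $t$
\begin{align}
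\|q\|_{L^2(\Omega)}+\|z^2\nabla q\|_{L^2(\Omega)}+\|z^2\nabla^2w\|_{L^2(\Omega)}&\le C\big(\|\partial_tw\|_{L^2(\Omega)}+\|w\|_{H^1(\Omega)}\big),\label{reg}\\
\|q\|_{H^1(\omega_1)}+\|w\|_{H^2(\omega_1)}&\le C\big(\|\partial_tw\|_{L^2(\omega_2)}+\|w\|_{H^1(\omega_2)}\big).\label{regloc}
\end{align}

\section{A Carleman estimate in the vessel}

For a parameter $\tau\ge1$ we use the notation
\[
[h]_k=\sum_{j=0}^k\tau^{k-j}|\nabla^jh|,\qquad \ell=(1+\tau y)^{-2},\qquad\varpi=\tau^{-1/2}+\ell .
\]
The factor $\ell$ singles out a layer of thickness $1/\tau$ along the wall. The velocity satisfies a better estimate in this layer than elsewhere, and the momentum equation affects the pressure on the wall only through this layer.

We begin with a flat wall. Let $x=(x',y)\in\R^2\times[0,Y)$, $0<c_0<1$ and $1\le\Lambda\le\tau$. Let $\eta\in\R^2$ and $\kappa\in C^2[0,Y]$ satisfy
\[
|\eta|\le\tau/c_0,\qquad c_0\tau\le\kappa'\le\tau/c_0,\qquad\kappa''\ge\Lambda\tau .
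\]
In the next lemma $\|h\|$ is the $L^2$ norm of $e^{\eta\cdot x'+\kappa(y)}h$ in $(x,t)$, and $\dv'$ is the divergence in $x'$.

\begin{lemma}\label{flat}
Let all functions have compact support in $\R^2\times[0,Y)\times\R$. The following hold with $C$ depending only on $c_0$.
\begin{description}
\item[i)] If $v\in H^{2,1}$ is scalar and $v=0$ at $y=0$, then
\[
(\Lambda/\tau)^{1/2}\|[v]_2\|+\|\ell[v]_2\|\le C\|(\partial_t-\Delta)v\| .
\]
\item[ii)] Suppose in addition that $\partial_yv=0$ at $y=0$, and that
\[
(\partial_t-\Delta)v+\partial_yq=F_0+\dv'F_1,\qquad\Delta q=E_0+\dv'E_1,
\]
with $q,F_0,F_1\in L^2_tH^1_x$ and $E_0,E_1\in L^2$. Then
\[
(\Lambda/\tau)^{1/2}\|[q]_1\|\le C\big(\tau^{-1}\|E_0\|+\|E_1\|+\tau^{-1}\|\ell[F_0]_1\|+\|\ell[F_1]_1\|\big).
\]
\end{description}
\end{lemma}

\begin{proof}
We may assume $\kappa(0)=0$. Multiply by $e^{\eta\cdot x'}$ and take the Fourier transform in $(x',t)$, with dual variables $(\xi,\sigma)$. Then $\nabla'$ becomes $i\xi-\eta$, $\Delta$ becomes $\partial_y^2-\mu^2$, and $\partial_t-\Delta$ becomes $m^2-\partial_y^2$, where
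\[
\mu^2=|\xi|^2-|\eta|^2+2i\xi\cdot\eta,\qquad m^2=\mu^2+i\sigma,\qquad\re\mu\ge0,\quad\re m\ge0 .
\]
By Plancherel's theorem it suffices to argue for fixed $(\xi,\sigma)$. We keep the names of the functions, and $\|h\|$ now means $\|e^\kappa h\|_{L^2(0,Y)}$.

Put $R=\tau+|\xi|$, and $R_\alpha=\tau+\re\alpha$ for $\alpha\in\{\mu,m\}$. Since $(\im\alpha)^2+|\xi|^2=(\re\alpha)^2+|\eta|^2$, we have $|\alpha|+R\le CR_\alpha$. Also $R_\mu\le CR$.

Let $h\in H^1(0,Y)$ vanish near $Y$. The identity
\[
-\re\int e^{2\kappa}(h'-\alpha h)\bar h\,dy=\tfrac12|h(0)|^2+\int(\kappa'+\re\alpha)e^{2\kappa}|h|^2\,dy
\]
gives
\begin{equation}\label{minus}
R_\alpha\|h\|\le C\|h'-\alpha h\| .
\end{equation}
Next put $k=e^{\kappa+iy\im\alpha}h$ and $b=\re\alpha-\kappa'$. Then
\[
\|h'+\alpha h\|^2=\int|k'+bk|^2dy=\int\big(|k'|^2+(b^2+\kappa'')|k|^2\big)dy-b(0)|h(0)|^2 .
\]
If $\re\alpha\ge2\tau/c_0$, then $b\ge cR_\alpha$. Otherwise $R_\alpha\le C\tau$. In both cases $b^2+\kappa''\ge c(\Lambda/\tau)R_\alpha^2$, so
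\begin{equation}\label{plus}
(\Lambda/\tau)R_\alpha^2\|h\|^2\le C\|h'+\alpha h\|^2+C\max(b(0),0)|h(0)|^2 .
\end{equation}
If $h(0)=0$, we also have
\begin{equation}\label{layer}
R_\alpha\|\ell h\|\le C\|h'+\alpha h\| .
\end{equation}
In the first case this follows from $b\ge cR_\alpha$. In the second it follows from $|k(y)|^2\le y\int|k'|^2$ and $\int y\ell^2dy\le\tau^{-2}$.

i) Let $G=m^2v-v''$ and $v_+=v'+mv$. Then $v_+'-mv_+=-G$, so $R_m\|v_+\|\le C\|G\|$ by \eqref{minus}. By \eqref{plus} and \eqref{layer},
\[
(\Lambda/\tau)^{1/2}R_m^2\|v\|+R_m^2\|\ell v\|\le C\|G\| .
\]
The derivatives are estimated from $v'=v_+-mv$ and $v''=m^2v-G$.

ii) Write $F$ and $E$ for the transforms of the two right sides, and let $q_+=q'+\mu q$. Since $q_+'-\mu q_+=E$, estimate \eqref{minus} gives
\begin{equation}\label{qplus}
R\|q_+\|+\|q_+'\|\le C\|E\| .
\end{equation}
We apply \eqref{plus} to $q$ with $\alpha=\mu$. The boundary term is present only if $\re\mu>\kappa'(0)$. In that case $|\mu|\ge cR$, and we must estimate $q(0)$.

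Multiply $m^2v-v''+q'=F$ by $e^{-my}$ and integrate. The terms with $v$ disappear because $v(0)=v'(0)=0$. Thus
\[
\int Fe^{-my}dy=\int q'e^{-my}dy=m\int qe^{-my}dy-q(0).
\]
Multiplying by $\mu$ and using $\mu q=q_+-q'$, we obtain
\begin{equation}\label{trace}
\mu\,q(0)=\int\big(m\,q_+-(m+\mu)F\big)e^{-my}\,dy .
\end{equation}
Now $|m|+|\mu|\le CR_m$ and $\int\ell^{-1}e^{-\kappa-y\re m}dy\le C/R_m$. Also
\[
\sup_y\ \ell e^\kappa|h|\le CR^{-1/2}\big(R\|\ell h\|+\|\ell h'\|\big)
\]
for every $h$ as above. Hence \eqref{qplus} and \eqref{trace} yield, uniformly in $\sigma$,
\[
R^{1/2}|q(0)|\le CR^{-1}\big(\|E\|+R\|\ell F\|+\|\ell F'\|\big).
\]
By \eqref{plus}, \eqref{qplus} and $q'=q_+-\mu q$, the same right side bounds $(\Lambda/\tau)^{1/2}(R\|q\|+\|q'\|)$. It remains to use $R\ge\tau$, $|E|\le|E_0|+CR|E_1|$, and the analogous bounds for $F$ and $F'$.
\end{proof}

Eliminating the velocity with a decaying exponential is familiar from the half-space formulas for the Stokes system, such as \cite{Uk}. Here the tangential frequency is complex. We pass to a curved wall by H\"ormander's localization at scale $\tau^{-1/2}$ \cite[Chapter VIII]{Ho}. Local boundary estimates for an elliptic system associated with the Stokes eigenfunctions were obtained by microlocal methods in \cite{CL}.

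\begin{lemma}\label{local}
For each $c_0\in(0,1)$ there is $\Lambda_0\ge1$ with the following property. Let $\psi$ be smooth on a rescaled patch, and suppose that one of the following conditions holds at its centre.
\begin{description}
\item[(W)] The centre lies on the wall, $\partial_y\psi\ge c_0$, $|\nabla\psi|\le1/c_0$ and $|\nabla^2\psi-\Lambda_0\nabla y\otimes\nabla y|\le1/c_0$.
\item[(I)] The centre is an interior point, $|\nabla\psi|\ge c_0$ and $\nabla^2\psi(\xi,\xi)+\nabla^2\psi(e,e)\ge c_0$ for all unit vectors $\xi$, where $e=\nabla\psi/|\nabla\psi|$.
\end{description}
Let $w\in H^{2,1}$ and $q\in L^2_tH^1_x$ be compactly supported in time and supported within distance $r_0$ of the centre. Assume that the traces of $w$ and $\dv w$ on the wall vanish, and that
\[
F=\partial_tw-\Delta w+\nabla q\in L^2_tH^1_x,\qquad E=\Delta q\in L^2 .
\]
Then, for $\tau\ge\tau_0$,
\begin{equation}\label{loc}
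\iint e^{2\tau\psi}\big(\varpi^2[w]_2^2+[q]_1^2\big)\le\frac C\tau\iint e^{2\tau\psi}\big(\varpi^2[F]_1^2+E^2\big).
\end{equation}
The positive constants $r_0,\tau_0,C$ depend only on $\Omega$, on $c_0$, on a bound for $\psi$ in $C^4$ and, in case \textup{(I)}, on a lower bound for the distance from the centre to the wall.
\end{lemma}

\begin{proof}
In this proof $\|h\|=\|e^{\tau\psi}h\|_{L^2}$.

\emph{Case \textup{(W)}.} We use boundary normal coordinates $(x',y)$ on a box so small that (W) holds there with $c_0/2$ in place of $c_0$. The components of $w$ remain Cartesian. On the box, $\partial_y^2\psi\ge\Lambda:=\Lambda_0-2/c_0$. All other second derivatives of $\psi$ in these coordinates are bounded independently of $\Lambda$, and so are the constants below.

Take a partition of unity by functions $\zeta$ supported in cubes of side $\tau^{-1/2}$, with bounded overlap and $|\nabla^j\zeta|\le C\tau^{j/2}$. Fix one cube and a point $x_*=(x_*',y_*)$ in it. On the cube,
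\[
\Delta=\Delta_*+\dv'(A\nabla')+\mbox{first order terms},\qquad|A|\le C\tau^{-1/2},\quad|\nabla A|\le C .
\]
Here $\Delta_*$ has constant coefficients and becomes the flat Laplacian after a linear change of $x'$. Put $\eta=\tau\nabla'\psi(x_*)$ and $\kappa(y)=\tau\psi(x_*',y)$. Then $\tau\psi-\eta\cdot(x'-x_*')-\kappa(y)$ is bounded on the cube. So Lemma~\ref{flat} applies there, with the present norm.

First,
\[
|(\partial_t-\Delta_*)(\zeta w)|\le C\big(|F|+|\nabla q|+\tau^{-1/2}[w]_2\big).
\]
Set $N_1=\|[q]_1\|+\tau^{-1/2}\|[w]_2\|$ and $N_2=\|\ell[w]_2\|$. Apply Lemma~\ref{flat} i) to each component of $\zeta w$, and sum the squares over the cubes. This gives
\begin{equation}\label{vel}
\Lambda^{1/2}\tau^{-1/2}\|[w]_2\|+N_2\le C\big(\|F\|+N_1\big).
\end{equation}

Second, let $v=w\cdot\nabla y$. On the wall, $v=0$ and $\partial_yv=\dv w=0$. Moreover, $(\partial_t-\Delta)v+\partial_yq-F\cdot\nabla y$ is a first order expression in $w$ with smooth coefficients. So $(\zeta v,\zeta q)$ satisfies the system of Lemma~\ref{flat} ii) for $\Delta_*$, with $F_1=A\nabla'(\zeta v)$, $E_1=-A\nabla'(\zeta q)$ and
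\begin{align*}
[F_0]_1&\le C[F]_1+C\tau^{1/2}\big([w]_2+[q]_1\big),&[F_1]_1&\le C\tau^{-1/2}[w]_2,\\
|E_0|&\le C|E|+C\tau^{1/2}[q]_1,&|E_1|&\le C\tau^{-1/2}[q]_1 .
\end{align*}
Summing again, we find
\begin{equation}\label{pre}
\Lambda^{1/2}\|[q]_1\|\le C(N_1+N_2)+C\tau^{-1/2}\big(\|E\|+\|\ell[F]_1\|\big).
\end{equation}
We bound $N_2$ in \eqref{pre} by \eqref{vel} and add the two inequalities:
\[
\Lambda^{1/2}N_1+N_2\le CN_1+C\|F\|+C\tau^{-1/2}\big(\|E\|+\|\ell[F]_1\|\big).
\]
Choose $\Lambda_0$ so that $\Lambda^{1/2}\ge C+1$. Since $\|F\|\le\tau^{-1/2}\|\varpi[F]_1\|$, we obtain \eqref{loc}.

\emph{Case \textup{(I)}.} This is the classical computation. For scalar $v$ put $h=e^{\tau\psi}v$. Then $e^{\tau\psi}(\partial_t-\Delta)v=P_1h+P_2h$, where
\[
P_1=-\Delta-\tau^2|\nabla\psi|^2,\qquad P_2=\partial_t+2\tau\nabla\psi\cdot\nabla+\tau\Delta\psi .
\]
If $r_0$ is small, there is a constant $\vartheta$ such that $\nabla^2\psi+\vartheta I\ge c_0/4$ and $\nabla^2\psi(e,e)-\vartheta\ge c_0/4$ on the support. Integration by parts gives
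\begin{multline*}
\iint P_1h\,(2P_2h+4\tau\vartheta h)=4\tau\iint(\nabla^2\psi+\vartheta I)(\nabla h,\nabla h)\\
+\iint\Big(4\tau^3|\nabla\psi|^2\big(\nabla^2\psi(e,e)-\vartheta\big)-\tau\Delta^2\psi\Big)h^2 .
\end{multline*}
For large $\tau$ it follows that $\iint(|P_1h|^2+\tau[h]_1^2)\le C\iint|P_1h+P_2h|^2$. Since $|\Delta h|\le|P_1h|+C\tau^2|h|$, we get $\tau^{-1/2}\|[v]_2\|\le C\|(\partial_t-\Delta)v\|$. The same computation without $\partial_t$ gives $\tau^{1/2}\|[q]_1\|\le C\|E\|$. Away from the wall $\varpi$ is comparable to $\tau^{-1/2}$, so these two estimates imply \eqref{loc}.
\end{proof}

We now construct the weight.

\begin{lemma}\label{weight}
There are $c_0\in(0,1)$ and $\psi\in C^\infty(\Omega^*)$ such that $\psi\ge cz^{3/2}$, $|\nabla^j\psi|\le C_jz^{3/2-j}$ for $j\ge0$, and the rescaled functions
\[
X\mapsto z(x_0)^{-3/2}\psi(x_0+z(x_0)X)
\]
satisfy \textup{(W)} for all $x_0\in\Gamma_{wall}$ and \textup{(I)} for all $x_0\in\Omega\setminus\omega_0$.
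\end{lemma}

\begin{proof}
Take $h_0\in C_c^\infty([0,1))$ with $h_0\ge0$ and $h_0'(0)=1$. Near the ends put $\rho=z+\varepsilon z\,h_0(y/z)$. There $|\nabla\rho-\nabla z|\le C\varepsilon$ and $|\nabla^2\rho|\le C\varepsilon/z$, and $\partial_y\rho=\varepsilon$ on the wall. Fix $\varepsilon>0$ so small that $|\nabla\rho|\ge1/2$ and $|\nabla\rho|^2\ge8\rho|\nabla^2\rho|$ near the ends.

Using a cutoff that depends only on the axial coordinate, join $\rho$ to a smooth positive function equal to $1+y$ near the wall. The result, still called $\rho$, is positive on $\Omega^*$ and has $\partial_y\rho\ge c$ on the wall. Its critical points lie in a compact subset of $\Omega$. As in \cite[Lemma 1.1]{FI}, a small perturbation makes them finite in number, and a compactly supported diffeomorphism of $\Omega$ moves them into $\omega_0$.

Let $\psi_0=G(\rho)$ with $G(\rho)=\rho^{3/2}e^{L\rho}$. Since $G''/G'\ge L+1/(2\rho)$, for unit $\xi$ and $e=\nabla\rho/|\nabla\rho|$ we have
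\[
\nabla^2\psi_0(\xi,\xi)+\nabla^2\psi_0(e,e)\ge G'(\rho)\Big(\big(L+\tfrac1{2\rho}\big)|\nabla\rho|^2-2|\nabla^2\rho|\Big).
\]
For large $L$ the right side is at least $cz^{-1/2}$ on $\Omega^*\setminus\omega_0$. Thus $\psi_0$ satisfies (I) uniformly, and $\partial_y\psi_0\ge cz^{1/2}$ on the wall.

It remains to add convexity in the normal direction. Take a convex $k_0\in C_c^\infty([0,1))$ with $k_0''(0)=1$. For small $\delta>0$ and any $\Lambda_0\ge1$ set
\[
k(\theta)=\delta^2\Lambda_0^{-1}k_0(\Lambda_0\theta/\delta),\qquad\psi=\psi_0+z^{3/2}k(y/z).
\]
Then $k\ge0$, $k''\ge0$, $k''(0)=\Lambda_0$, and $k$ vanishes for $\theta\ge\delta$. Also $k+|k'|+\theta k''\le C\delta$, with $C$ independent of $\Lambda_0$. Hence, uniformly in $\Lambda_0$,
\[
\nabla\psi=\nabla\psi_0+O(\delta z^{1/2}),\qquad
\nabla^2\psi=\nabla^2\psi_0+z^{-1/2}\big(k''\,\nabla y\otimes\nabla y+O(\delta)\big).
\]
The term with $k''$ is nonnegative. So for a fixed small $\delta$, the inequalities in (W) and (I) hold with a constant $c_0$ independent of $\Lambda_0$. We finally take $\Lambda_0$ from Lemma~\ref{local}.
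\end{proof}

Dividing $\psi$ by a constant only rescales $\tau$ in \eqref{loc}. We therefore assume from now on that $\sup\psi=1$. For an interval $I=(t_-,t_+)\subset(0,T)$ and large $s$, put
\[
\tau(t)=s\Big(\frac1{t-t_-}+\frac1{t_+-t}\Big)^4,\qquad\lambda(x,t)=\tau(t)z(x)^{3/2}.
\]
Then $\tau\ge cs\ge1$ and $|\tau'|\le4s^{-1/4}\tau^{5/4}\le\tau^{5/4}$.

\begin{theorem}\label{carleman}
There are $\lambda_0,s_0,N,C$ such that, for $u_1,u_2\in\Sol_M$ and $s\ge s_0$, every solution of \eqref{lin} on $I$ satisfies
\begin{multline}\label{car}
\iint_{\{\lambda\ge2\lambda_0\}}e^{2\tau(\psi-3)}\big(|w|^2+z^4|\nabla q|^2\big)
\le C\int_I\tau^Ne^{-6\tau}\big(\|\partial_tw\|_{L^2(\Omega)}^2+\|w\|_{H^1(\Omega)}^2\big)\\
+C\int_I\tau^Ne^{-4\tau}\big(\|\partial_tw\|_{L^2(\omega_2)}^2+\|w\|_{H^1(\omega_2)}^2\big).
\end{multline}
\end{theorem}

\begin{proof}
In this proof we use the rescaled notation
\[
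[h]_k=\sum_{j=0}^k\lambda^{k-j}z^j|\nabla^jh|,\qquad\varpi=\lambda^{-1/2}+(1+\lambda y/z)^{-2}.
\]
Let $\zeta=\zeta_1(\lambda/\lambda_0)\zeta_2(x)$, where $\zeta_1=0$ on $[0,1]$, $\zeta_1=1$ on $[2,\infty)$, $\zeta_2=0$ on $\omega_0$ and $\zeta_2=1$ outside $\omega_1$. Put $(W,Q)=(\zeta w,\zeta q)$ and $\mathcal N=\varpi^2[W]_2^2+z^2[Q]_1^2$. We claim that, for large $\lambda_0$,
\begin{equation}\label{glued}
\iint e^{2\tau(\psi-3)}\mathcal N\le C\iint e^{2\tau(\psi-3)}\lambda^{-1}\Big(z^4\varpi^2[\mathcal L(W,Q)]_1^2+z^6\mathcal M(W,Q)^2\Big).
\end{equation}
Both sides are finite by \eqref{reg}, because $z^{-1}\le\tau^{2/3}$ on the support of $\zeta$.

Cover $\Omega^*\setminus\omega_0$, with bounded overlap, by patches on which \eqref{loc} holds with uniform constants. Patches of type (W) cover a region $\{y\le cz\}$, and patches of type (I) cover the rest. Take a subordinate partition of unity whose derivatives of order $j$ are $O(z^{-j})$. In time, take a partition of unity of unit scale in the variable $\int\tau^{5/4}dt$. Its members have derivatives $O(\tau^{5/4})$, and $\tau$ varies by $O(1)$ on each support.

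Multiply $(W,Q)$ by one member of each partition. The traces on the wall of the new velocity and of its divergence still vanish, since $w=0$ there. Let $z_0$ be the value of $z$ at the centre of the patch, and let $\tau_1$ be a value of $\tau$ on the time support. Rescale $x$ by $z_0$ and $t$ by $z_0^2$. This multiplies the pressure, $F$ and $E$ by $z_0$, $z_0^2$ and $z_0^3$. Apply \eqref{loc} with parameter $\tau_1z_0^{3/2}$. This parameter is comparable to $\lambda$, so it is at least $c\lambda_0$ unless the piece is zero. The weight $e^{\tau(\psi-3)}$ is comparable to $e^{\tau_1(\psi-3)}$ on the piece.

The sum of these inequalities is \eqref{glued}, up to errors from the partitions and from the terms of $\mathcal L$ and $\mathcal M$ that contain $u_1,u_2$. Since $z^2\tau^{5/4}\le\lambda^{4/3}$, and by Lemma~\ref{bounds}, the errors in $z^2[F]_1$ and in $z^3|E|$ are at most
\[
C\big(\lambda^{1/3}[W]_2+z[Q]_1\big)\qquad\mbox{and}\qquad C\big(\lambda^{-1}[W]_2+z[Q]_1\big),
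\]
respectively. As $\lambda^{-1/2}\le\varpi\le2$, they contribute at most $C\lambda_0^{-1/3}\iint e^{2\tau(\psi-3)}\mathcal N$. This is absorbed when $\lambda_0$ is large, which proves \eqref{glued}. We now fix $\lambda_0$.

Since $\mathcal L(w,q)=0$ and $\mathcal M(w,q)=0$, the right side of \eqref{glued} contains only commutators with $\zeta$. Apart from the exponential weight, its integrand is at most
\[
C\tau^N\big(|w|+|\nabla w|+z^2|\nabla^2w|+|q|+z^2|\nabla q|\big)^2
\]
for an absolute constant $N$. It is supported in $\{\lambda\le2\lambda_0\}\cup(\omega_1\times I)$. On the first set $\tau\psi\le C$, and we use \eqref{reg}. On the second we use $\psi\le1$ and \eqref{regloc}. Finally, $\mathcal N\ge|w|^2+z^4|\nabla q|^2$ where $\zeta=1$. The part of the left side of \eqref{car} over $\omega_1$ is bounded by \eqref{regloc} as well.
\end{proof}

\section{Stability results}

The first result uses no condition at the ends.

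\begin{theorem}\label{holder}
Let $\Omega_{part}\subset\Omega$ be open and nonempty, and let $K\subset\Omega^*$ and $I_0\subset(0,T)$ be compact. There are $C$ and $\theta\in(0,1)$ such that, for all $u_1,u_2\in\Sol_M$,
\[
\sup_{K\times I_0}\big(|u_1-u_2|+|\nabla(u_1-u_2)|\big)+\|\nabla(p_1-p_2)\|_{L^2(K\times I_0)}\le C\|u_1-u_2\|_{L^2(\Omega_{part}\times(0,T))}^\theta .
\]
In particular, the right side bounds the difference of the wall shear stresses at every point of $(K\cap\Gamma_{wall})\times I_0$.
\end{theorem}

\begin{proof}
We may take $K=\{z\ge c\}$ with $c$ small, which is the closure of a Lipschitz domain, and we may take $I_0$ to be an interval. Let $w=u_1-u_2$ and $\varepsilon=\|w\|_{L^2(\Omega_{part}\times(0,T))}$. By Lemma~\ref{bounds} and the definition of $\Sol_M$, $w$ is bounded in $H^2(\omega_2\times(0,T))$. Interpolation gives $\|w\|_{H^1(\omega_2\times(0,T))}^2\le C\varepsilon$.

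Let $t_*\in I_0$ and choose $I$ centred at $t_*$. Then $\tau$ has its minimum $\tau_*$ at $t_*$, and $\tau_*$ is proportional to $s$. Put $c_K=\min_K\psi>0$. On a neighbourhood $I_*$ of $t_*$ independent of $s$, we have $(3-c_K)\tau\le(3-c_K/2)\tau_*$. So the weight on the left of \eqref{car} is at least $e^{(c_K-6)\tau_*}$ on $K\times I_*$. For large $s$ this set lies in $\{\lambda\ge2\lambda_0\}$, and \eqref{car} gives
\[
\|w\|_{L^2(K\times I_*)}^2+\|\nabla q\|_{L^2(K\times I_*)}^2\le C\tau_*^Ne^{-c_K\tau_*}+Ce^{6\tau_*}\varepsilon .
\]
If $\varepsilon>0$ is small, choose $s$ so that $e^{12\tau_*}=1/\varepsilon$. If $\varepsilon=0$, let $s\to\infty$. If $\varepsilon$ is not small, use the a priori bounds. Covering $I_0$ by finitely many $I_*$, we bound $w$ and $\nabla q$ in $L^2(K\times I_0)$ by a positive power of $\varepsilon$.

Interpolation with the bound for $\nabla^2w$ gives the same for $\nabla w$. By Lemma~\ref{bounds}, $w$ and $\nabla w$ are bounded in $W^{1,6}$ of the four-dimensional set $K\times I_0$. The Gagliardo--Nirenberg inequality now gives the uniform estimate.
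\end{proof}

With the do-nothing condition, the first term on the right of \eqref{car} can be removed. The result is an observability inequality for the mixed problem.

\begin{theorem}\label{observability}
Let $\Omega_{part}\subset\Omega$ be open and nonempty, let $0<t_1<T$, and let $u_1,u_2\in\Sol_M$. Every $v\in L^2(0,T;V_D)\cap H^1(0,T;V_D')$ such that
\begin{equation}\label{hom}
\langle\partial_tv,\varphi\rangle+a(t;v,\varphi)=0\qquad\forall\varphi\in V_D
\end{equation}
satisfies $\|v(t_1)\|_{L^2(\Omega)}\le C\|v\|_{L^2(\Omega_{part}\times(0,t_1))}$.
\end{theorem}

\begin{proof}
Take $I=(t_1/2,t_1)$. By Lemma~\ref{evolution}, $v\in H^2(I;V_D)\cap H^3(I;V_D')$, so $v$ is a solution of \eqref{lin} on $I$. For real $k$ define
\[
A_k(v)=\int_I\tau^ke^{-6\tau}\|v\|_{L^2(\Omega)}^2dt,\qquad B_k(v)=\int_I\tau^ke^{-6\tau}\|v\|_{H^1(\Omega)}^2dt,
\]
and put $\mathcal O=\|v\|^2_{L^2(\omega_2\times I)}$. Until $s$ is fixed at the end of the proof, constants do not depend on it.

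\emph{Step 1: energy estimates.} Test \eqref{hom} with $\tau^ke^{-6\tau}v$. Since $|\tau'|\le\tau^{5/4}$,
\begin{equation}\label{energy}
B_k(v)\le CA_{k+5/4}(v).
\end{equation}
The equation differentiated in time gives in the same way
\[
B_k(\partial_tv)\le CA_{k+5/4}(\partial_tv)+CB_k(v).
\]
From $\|\partial_tv\|_{L^2}^2=-a(t;v,\partial_tv)$ we get
\[
A_{k+5/4}(\partial_tv)\le CB_{k+5/2}(v)^{1/2}B_k(\partial_tv)^{1/2}.
\]
Hence $B_k(\partial_tv)\le CB_{k+5/2}(v)$. The same argument with one more derivative gives $B_k(\partial_t^2v)\le CB_{k+5/2}(\partial_tv)+CB_{k+5/2}(v)$. Altogether,
\begin{equation}\label{higher}
B_k(v)+B_k(\partial_tv)+B_k(\partial_t^2v)\le CA_{k+7}(v).
\end{equation}

\emph{Step 2: the Carleman estimate.} Consider the last integral in \eqref{car}. In the term with $\partial_tv$ we integrate by parts in time. In the other we use $\|v\|_{H^1(\omega_2)}^2\le C\|v\|_{L^2(\omega_2)}\|v\|_{H^2(\omega_2)}$ and \eqref{reg}. The integral is then at most
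\[
C\int_I\tau^{N+2}e^{-\tau}\|v\|_{L^2(\omega_2)}\;e^{-3\tau}\sum_{j=0}^2\|\partial_t^jv\|_{H^1(\Omega)}\,dt\le C\mathcal O+CA_7(v).
\]
Fix $k=N+7$. From \eqref{car} and \eqref{higher},
\begin{equation}\label{step2}
\mathcal I:=\iint_{\{\lambda\ge2\lambda_0\}}e^{2\tau(\psi-3)}|v|^2\le CA_k(v)+C\mathcal O .
\end{equation}

\emph{Step 3: the layer at the ends.} Near an end, compare the values of $v$ at axial coordinates $z$ and $z+d$. For small $d$ this gives
\[
\|v\|_{L^2(\Omega)}^2\le C\|v\|_{L^2(\{z>d\})}^2+Cd^2\|\nabla v\|_{L^2(\Omega)}^2 .
\]
Choose $d=\tau^{-13/20}$. On $\{z>d\}$ we have $\lambda\ge\tau^{1/40}$. So for large $s$ we have there $\lambda\ge2\lambda_0$ and $e^{2\tau\psi}\ge\exp(c\tau^{1/40})\ge\tau^{k+1}$. Multiply by $\tau^ke^{-6\tau}$, integrate, and use \eqref{energy}:
\[
A_k(v)\le Cs^{-1}\mathcal I+CB_{k-13/10}(v)\le Cs^{-1}\mathcal I+CA_{k-1/20}(v).
\]
With \eqref{step2}, this gives $A_k(v)\le C(s^{-1}+s^{-1/20})A_k(v)+C\mathcal O$. We fix $s$ so large that the first term is absorbed. Then $A_k(v)\le C\mathcal O$. The conclusion follows because $\|v(t_1)\|_{L^2}\le C\|v(t)\|_{L^2}$ for all $t\in I$.
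\end{proof}

The difference of two flows does not vanish on $\Gamma_{in}$ when the inflow is unknown. To deal with this we need data that cross the vessel.

\begin{definition}\label{slab}
We say that $\Omega_{part}$ \emph{screens the inlets} if, for each end $S_j$ of $\Gamma_{in}$, there are a Lipschitz domain $D_j\subset\Omega_{part}$ with $\overline{D_j}\subset\Omega^*$ and a function $\chi_j\in C^\infty(\overline\Omega)$ such that
\begin{description}
\item[i)] $\chi_j=1$ near $\overline{S_j}$, and $\chi_j=0$ near the closures of the other ends;
\item[ii)] the support of $\nabla\chi_j$ is at positive distance from $\Omega\setminus D_j$.
\end{description}
We denote by $\Omega^*_{down}$ the set of points of $\Omega^*$ near which all the $\chi_j$ vanish, and we put $\Omega_{down}=\Omega^*_{down}\cap\Omega$.
\end{definition}

For example, $D_j$ can be the slab between two nearby cross sections of the branch that leads to $S_j$. The set $\Omega_{down}$ then contains everything beyond the slabs, up to the outlets.

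\begin{theorem}\label{lipschitz}
Assume that $\Omega_{part}$ screens the inlets. Let $0<t_1<T$ and let $K\subset\Omega^*_{down}$ be compact. There is $C$ such that, for all $u_1,u_2\in\Sol_M^{out}$, the differences $w=u_1-u_2$ and $q=p_1-p_2$ satisfy
\begin{equation}\label{lip0}
\|w\|_{L^2(\Omega_{down}\times(t_1,T))}\le C\|w\|_{L^2(\Omega_{part}\times(0,T))}
\end{equation}
and
\begin{multline}\label{lip1}
\|w\|_{H^1(\Omega_{down}\times(t_1,T))}+\|\nabla q\|_{L^2(K\times(t_1,T))}+\|\partial_nw\|_{L^2((K\cap\Gamma_{wall})\times(t_1,T))}\\
\le C\|w\|_{H^1(\Omega_{part}\times(0,T))}.
\end{multline}
\end{theorem}

\begin{proof}
Let $\varepsilon_0$ and $\varepsilon_1$ be the norms on the right of \eqref{lip0} and \eqref{lip1}, and put $\chi=1-\sum_j\chi_j$. Then $\chi w\in H_D$, and $\chi=1$ on $\Omega_{down}$. The divergence theorem gives
\begin{equation}\label{flux}
\int_{D_j}\nabla\chi_j\cdot\varphi\,dx=0\qquad\forall\varphi\in V_D .
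\end{equation}
With a suitable additive constant in $q$, the weak formulation reads
\begin{equation}\label{wq}
(\partial_tw,\varphi)+a(t;w,\varphi)=(q,\dv\varphi)\qquad\forall\varphi\in H_D .
\end{equation}

\emph{Proof of \eqref{lip0}.} Let $h$ equal $w$ on $\Omega_{down}\times(t_1,T)$ and $0$ elsewhere. Here $\|\cdot\|$ is the norm of $L^2(\Omega\times(0,T))$. By Theorem~\ref{observability} and the energy estimate, every solution $v$ of \eqref{hom} satisfies
\[
\Big|\iint h\cdot v\Big|\le C\|h\|\,\|v\|_{L^2(\Omega_{part}\times(0,T))}.
\]
By the Hahn--Banach theorem there is $h_1$, vanishing outside $\Omega_{part}\times(0,T)$, such that $\|h_1\|\le C\|h\|$ and $\iint(h-h_1)\cdot v=0$ for all such $v$.

Let $\varphi$, with values in $V_D$, solve the adjoint problem
\begin{equation}\label{adj}
-(\partial_t\varphi,v)+a(t;v,\varphi)=(\pi,\dv v)+(h-h_1,v)\quad\forall v\in H_D,\qquad\varphi(T)=0 .
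\end{equation}
Lemma~\ref{evolution} ii) and the remark after Lemma~\ref{stokes} provide $\varphi$ and $\pi$, with
\[
\|\varphi\|+\|\nabla\varphi\|+\|\partial_t\varphi\|+\|\pi\|\le C\|h\| .
\]
Testing \eqref{adj} with solutions of \eqref{hom} gives $(\varphi(0),v(0))=0$ for every $v(0)\in H$. Thus $\varphi(0)=0$.

The function $\nabla\chi_j\cdot\varphi$ belongs to $H^1_0(D_j)$ and has mean zero by \eqref{flux}. Let $\varphi_j=\mathcal B_{D_j}(\nabla\chi_j\cdot\varphi)$, extended by zero. Its norm in $L^2(0,T;H^2_0(D_j))\cap H^1(0,T;L^2)$ is at most $C\|h\|$. The field $\chi\varphi+\sum_j\varphi_j$ takes values in $V_D$ and vanishes at $t=0$ and $t=T$. So \eqref{wq} gives
\begin{equation}\label{dual}
\int_0^T\big(-(w,\chi\partial_t\varphi)+a(t;w,\chi\varphi)\big)dt=\sum_j\int_0^T\big((w,\partial_t\varphi_j)-a(t;w,\varphi_j)\big)dt .
\end{equation}
Since $\varphi_j\in H^2_0(D_j)$, all derivatives on the right can be moved off $w$. The right side is therefore $O(\varepsilon_0\|h\|)$. On the left we use
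\[
a(t;w,\chi\varphi)-a(t;\chi w,\varphi)=-\big(w,\ 2\nabla\chi\cdot\nabla\varphi+(\Delta\chi+u_1\cdot\nabla\chi)\varphi\big).
\]
There is no boundary term, because $w=0$ on the wall and $\nabla\chi=0$ near the ends. The time integral of this expression is also $O(\varepsilon_0\|h\|)$. Taking $v=\chi w$ in \eqref{adj}, we turn \eqref{dual} into
\[
\iint\big(\pi\,\nabla\chi\cdot w+(h-h_1)\cdot\chi w\big)=O(\varepsilon_0\|h\|).
\]
The terms with $\pi$ and $h_1$ are $O(\varepsilon_0\|h\|)$, and $\iint h\cdot\chi w=\|h\|^2$. Hence $\|h\|\le C\varepsilon_0$.

\emph{Proof of \eqref{lip1}.} Let $b=\mathcal E(\nabla\chi\cdot w)$, which is defined because $\nabla\chi\cdot w=\dv(\chi w)$. Its norm in $H^1(0,T;H_D)$ is at most $C\varepsilon_1$, and $v=\chi w-b$ takes values in $V_D$. For $\varphi\in V_D$, test \eqref{wq} with $\chi\varphi$. This gives
\[
(\partial_tv,\varphi)+a(t;v,\varphi)=(G,\varphi)-a(t;b,\varphi),
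\]
where
\[
G=-\partial_tb-2\nabla\chi\cdot\nabla w+(u_1\cdot\nabla\chi-\Delta\chi)w-\sum_j(q-q_j)\nabla\chi_j .
\]
Here $q_j$ is the mean of $q$ on $D_j$, which may be subtracted by \eqref{flux}. Lemma~\ref{stokes} i) on $D_j$ and \eqref{lin} give $\|G\|\le C\varepsilon_1$. The functional $a(t;b,\cdot)$ has norm at most $C\varepsilon_1$ in $H^1(0,T;V_D')$.

Write $v=v_1+v_2+v_3$, where $v_1$ and $v_2$ have zero initial values and sources $G$ and $-a(t;b,\cdot)$, and $v_3$ solves \eqref{hom}. The energy estimates for $v_1$ and $v_2$ imply $\|v_3\|_{L^2(\Omega_{part}\times(0,T))}\le C\varepsilon_1$. So $\|v_3(t_1/2)\|_{L^2}\le C\varepsilon_1$ by Theorem~\ref{observability}. Apply Lemma~\ref{evolution} ii) to $v_1$, and part i) to $v_2$ and $v_3$. It follows that the norm of $\chi w=v+b$ in $H^1(\Omega\times(t_1,T))$ is at most $C\varepsilon_1$.

Finally, apply Lemma~\ref{stokes} ii) at each time, on finitely many patches in $\Omega_{down}$ that cover $K$. This bounds $\nabla^2w$ and $\nabla q$ in $L^2$ near $K$, and the trace theorem bounds $\partial_nw$.
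\end{proof}

\begin{remark}
Any end may be counted as part of $\Gamma_{in}$, and $\Sol_M^{out}=\Sol_M$ when all of them are. So between a slab before a stenosis and a slab after it, Theorem~\ref{lipschitz} holds whatever the conditions at the two ends.
\end{remark}

\begin{remark}
Estimate \eqref{lip0} does not extend upstream. Let $f=0$, let there be one inlet, and let $\Omega_{part}=D$ be a slab. Suppose that \eqref{lip0} held with $\Omega_{down}$ replaced by a second slab $D'$ strictly upstream of $D$. Let $v\in V_{wall}$ satisfy $(\nabla v,\nabla\varphi)=0$ for all $\varphi\in V_D$. The contraction principle gives steady flows $\varepsilon v+O(\varepsilon^2)$, and comparing them with $0$ gives $\|v\|_{L^2(D')}\le C\|v\|_{L^2(D)}$. Then \eqref{lip0} with data on $D'$, together with the steady Caccioppoli inequality, gives $\|v\|_{H^1(D)}\le C\|v\|_{L^2(D)}$. So the restrictions to $D$ would form a finite-dimensional space. This is false, because the fields $v$ are analytic in $\Omega$ and form an infinite-dimensional space.
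\end{remark}

\begin{remark}
The shear stress requires data that are resolved in time. In a straight circular pipe of radius $1$, with $f=0$, consider the Womersley flows with axial velocity
\[
U_\sigma(r,t)=\sigma^{-3}\im\Big[e^{i\sigma t}\Big(1-\frac{I_0(\sqrt{i\sigma}\,r)}{I_0(\sqrt{i\sigma})}\Big)\Big],
\]
where $I_0$ is the modified Bessel function. They belong to $\Sol_M^{out}$ for large $\sigma$. At the times $t\in(2\pi/\sigma)\mathbb Z$, the velocity is $O(e^{-c\sqrt\sigma})$ on $\{r\le1/2\}$, while $|\partial_rU_\sigma(1,t)|\sim\sigma^{-5/2}/\sqrt2$. So interior data on a fixed grid $\Delta t\,\mathbb Z$ give no H\"older estimate for the shear stress, even at the measured instants. The ratio of the $L^2$ norms of shear stress and velocity is of order $\sigma^{1/2}$. So the $H^1$ norm on the right of \eqref{lip1} cannot be replaced by the $L^2$ norm.
\end{remark}

\section{Existence and error estimates for the optimal control problem}

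Let $(P_M)$ be the problem of minimizing \eqref{cost} over $u\in\Sol_M^{out}$, with $g$ the trace of $u$ on $\Gamma_{in}$. If $\beta_3>0$ and $\nabla_sg\notin L^2$, we set $\mathcal R(g)=+\infty$. We assume that the data come from a flow $u^\dagger\in\Sol_M^{out}$ whose inflow $g^\dagger$ has $\mathcal R(g^\dagger)<\infty$, and that
\begin{equation}\label{noise}
\|u_d-u^\dagger\|_{L^2(\Omega_{part}\times(0,T))}\le\delta .
\end{equation}
Put $\varepsilon=(\delta^2+\mathcal R(g^\dagger))^{1/2}$. The choice $\beta_2=\beta_3=0$ is allowed and gives $\varepsilon=\delta$.

\begin{theorem}\label{control}
Problem $(P_M)$ has a solution, and every solution $u$ satisfies the following estimates. The constants do not depend on $u^\dagger$, $u_d$, $\delta$, $\beta_2$ or $\beta_3$.
\begin{description}
\item[i)] For compact sets $K\subset\Omega^*$ and $I_0\subset(0,T)$, and with $\theta$ as in Theorem~\ref{holder},
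\[
\sup_{K\times I_0}\big(|u-u^\dagger|+|\nabla(u-u^\dagger)|\big)\le C\varepsilon^\theta .
\]
\item[ii)] If $\Omega_{part}$ screens the inlets and $0<t_1<T$, then
\[
\|u-u^\dagger\|_{L^2(\Omega_{down}\times(t_1,T))}\le C\varepsilon .
\]
\item[iii)] Let the slabs $D_j$ be as in Definition~\ref{slab}, and suppose that each $\overline{D_j}$ is the image of $\overline{S_j}\times[0,1]$ under a smooth diffeomorphism. For $0\le i\le n$, let the cross section $s_{ij}$ be the image of $S_j\times\{i/n\}$. In \eqref{cost} and \eqref{noise}, replace $\int_{\Omega_{part}}$ by $n^{-1}\sum_{i,j}\int_{s_{ij}}$. Then $(P_M)$ still has a solution, and the estimates of \textup{i)} and \textup{ii)} hold with $\varepsilon+n^{-2}$ in place of $\varepsilon$, uniformly in $n$.
\end{description}
\end{theorem}

\begin{proof}
The flow $u^\dagger$ is admissible and has cost at most $\varepsilon^2$. A minimizing sequence has a subsequence that converges weakly-$*$ in $W^{2,\infty}(0,T;V_{wall})$. By the Arzel\`a--Ascoli theorem it also converges strongly in $C([0,T];L^4(\Omega))$. This suffices to pass to the limit in \eqref{weak}, so the limit belongs to $\Sol_M^{out}$. In both versions the cost is convex and lower semicontinuous on $L^2(0,T;H^1(\Omega))$. Hence the limit is a minimizer.

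Every minimizer $u$ has cost at most $\varepsilon^2$. By the triangle inequality, $w=u-u^\dagger$ is at most $2\varepsilon$ in the norm of the data. Parts i) and ii) now follow from Theorems~\ref{holder} and \ref{lipschitz}.

For iii), Lemma~\ref{bounds} bounds $w(t)$ in $C^2(\overline{D_j})$. So $w$ differs by $O(n^{-2})$ from its piecewise linear interpolant between consecutive sections. Therefore
\[
\sum_j\|w\|_{L^2(D_j\times(0,T))}^2\le\frac Cn\sum_{i,j}\|w\|_{L^2(s_{ij}\times(0,T))}^2+Cn^{-4}\le C(\varepsilon+n^{-2})^2 .
\]
We conclude by applying the same two theorems with $\Omega_{part}=\bigcup_jD_j$.
\end{proof}

\end{document}
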